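# Sharp PAC-Bayesian Bounds for Offline Policy Learning with Optimally Regularized Importance Sampling

Claude

*Autonomous unpublished manuscript*

## Abstract

Two-sided generalization bounds for regularized importance weighting certify the risk of a learned policy and justify pessimistic learning. Existing bounds add a bias term to a variance term, which leaves open how much is lost and which regularizer is best. We prove a PAC-Bayesian bound for arbitrary regularizers in which one closed-form penalty replaces both terms. Minimizing this penalty leads to a new regularizer, the inverse hyperbolic sine of the weight. At high confidence, the resulting interval has the smallest worst-case expected length of any valid interval, including the leading constant. This holds uniformly over logging policies, target policies and context distributions, with no overlap or moment assumption. The same penalty yields a pessimistic learning principle with a data-independent suboptimality gap. Its leading constant is also optimal when the target's actions have small logging probability.

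## 1 Introduction

In off-policy learning (OPL), a policy is trained on interactions recorded under another policy. Its risk is usually estimated by inverse propensity scoring (IPS). The importance weights (IWs) in IPS can be very large, so they are regularized, for instance by clipping [Bottou et al., 2013], exponential smoothing [Aouali et al., 2023] or implicit exploration [Gabbianelli et al., 2024]. Pessimistic methods then minimize a high-probability upper bound on the risk.

Aouali et al. [2024] brought these regularizers under a single two-sided PAC-Bayesian bound. They noted that it may be loose and that it does not readily give a data-independent suboptimality gap. Logarithmic smoothing [Sakhi et al., 2024] and betting [Ryu et al., 2025] have since given tighter one-sided bounds together with such gaps. These results do not say how short a valid interval can be. The known finite-sample lower bounds lose constant factors, and efficiency theory does not apply when the weights have infinite variance.

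We determine the shortest expected length to leading order, for every pair of policies, and attain it with a computable bound. The *length* of our interval is asymptotically at most the *radius* of the interval of Aouali et al. [2024], whatever regularizer the latter uses. For learning, we improve the worst-case guarantee of logarithmic smoothing by a factor that tends to four when the weights have finite variance, and we prove a corresponding lower bound.

Section 2 fixes notation and Section 3 reviews earlier guarantees. Section 4 states our results, and Section 5 compares them with existing bounds. All proofs are in Appendix B.

## 2 Background

### 2.1 Offline Contextual Bandits

The logged data $S=(x_i,a_i,c_i)_{i\in[n]}$ are i.i.d. The context $x_i$ is drawn from an unknown distribution $\nu$. The action $a_i\in[K]$ is drawn from a known logging policy $\pi_0(\cdot|x_i)$. The cost $c_i\in[-1,0]$ has an unknown conditional distribution with mean $c(x_i,a_i)$. The risk of a policy $\pi$ is

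$$R(\pi)=\mathbb E_{x\sim\nu}[R(\pi|x)],\qquad R(\pi|x)=\sum_a\pi(a|x)c(x,a).$$

We consider a measurable family $(\pi_\theta)_{\theta\in\Theta}$ and a fixed prior $\mathbb P$ on $\Theta$. A distribution $\mathbb Q$ on $\Theta$ defines the policy $\pi_{\mathbb Q}=\mathbb E_{\mathbb Q}[\pi_\theta]$, whose risk is $\mathbb E_{\mathbb Q}[R(\pi_\theta)]$. We write $\mathrm{KL}(\mathbb Q)=D_{\rm KL}(\mathbb Q\|\mathbb P)$. Policies may play *unsupported* actions, those with $\pi_0(a|x)=0$.

### 2.2 Regularized Importance Weighting

The IWs are $w_\theta(x,a)=\pi_\theta(a|x)/\pi_0(a|x)$. A regularizer is a measurable function $g\ge0$, and it defines $\hat w_\theta(x,a)=g(\pi_\theta(a|x),\pi_0(a|x))$. We use the regularized IPS estimator and its version with centered costs:

$$\hat R_0(\pi_\theta,S)=\frac1n\sum_{i=1}^n\hat w_\theta(x_i,a_i)c_i,\qquad \hat R(\pi_\theta,S)=-\frac12+\frac1n\sum_{i=1}^n\hat w_\theta(x_i,a_i)\Big(c_i+\frac12\Big).$$

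Centering is a standard control variate. The difference $\hat R-\hat R_0$ is observed, so a bound for either estimator gives an interval for the risk.

## 3 Pessimistic Learning Principles

**The Use of Bias and Variance Terms.** Theorem 1 of Aouali et al. [2024] states that, for fixed $g$ and $\lambda>0$, with probability at least $1-\delta$ and for all $\mathbb Q$,

$$\big|\mathbb E_{\mathbb Q}[R-\hat R_0]\big|\le\sqrt{\frac{\mathrm{KL}(\mathbb Q)+\log\frac{4\sqrt n}\delta}{2n}}+\frac{\mathrm{KL}(\mathbb Q)+\log\frac4\delta}{n\lambda}+B_n(\mathbb Q)+\frac\lambda2\bar V_n(\mathbb Q),\tag{1}$$

where

$$B_n(\mathbb Q)=\frac1n\sum_{i,a}\mathbb E_{\mathbb Q}\big|\pi_\theta(a|x_i)-\pi_0(a|x_i)\hat w_\theta(x_i,a)\big|,$$

$$\bar V_n(\mathbb Q)=\frac1n\sum_i\mathbb E_{\mathbb Q}\Big[\sum_a\pi_0(a|x_i)\hat w_\theta(x_i,a)^2+\hat w_\theta(x_i,a_i)^2c_i^2\Big].$$

**The Use of Logarithmic Smoothing.** Sakhi et al. [2024] replace $wc$ by $-\lambda^{-1}\log(1-\lambda wc)$ and obtain one-sided PAC-Bayesian bounds that improve on earlier ones. For selection among $N$ policies, their suboptimality gap is

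$$\lambda\,\mathbb E\Big[\frac{(wc)^2}{1-\lambda wc}\Big]+\frac{2\log(2N/\delta)}{n\lambda},\tag{2}$$

where $w$ is the weight of the best policy.

**The Use of Betting.** Karampatziakis et al. [2021] and Waudby-Smith et al. [2024] build intervals for a fixed policy by betting on importance-weighted costs. Ryu et al. [2025] obtain a tuning-free selection guarantee with leading term $\sqrt{48\operatorname{Var}(wc)F/n}$, where $F$ is logarithmic in $N$, $n$ and $1/\delta$.

**The Use of Lower Bounds.** Wang et al. [2017] and Ma et al. [2021] characterize the minimax squared error of off-policy evaluation up to universal constants. Such results cannot separate regularizers that achieve the same rate.

**Our Approach.** The costs that maximize the bias are not those that maximize the variance. We therefore take a single worst case, over the sum of the bias and the exact cumulant of the noise. Optimizing the result over $g$ also identifies the hardest cost functions, which we use in the lower bounds.

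## 4 Theoretical Analysis

### 4.1 The PAC-Bayes Inequality

We use one standard fact, which follows from Markov's inequality and the Donsker–Varadhan formula [see Alquier, 2024]. If $\mathbb E[e^{f_\theta(x,a,c)}]\le1$ for every $\theta$, then with probability at least $1-\delta$,

$$\mathbb E_{\mathbb Q}\Big[\sum_{i=1}^nf_\theta(x_i,a_i,c_i)\Big]\le\mathrm{KL}(\mathbb Q)+\log\frac1\delta\quad\text{for all }\mathbb Q.\tag{3}$$

Here and below, $\mathbb Q$ ranges over the distributions for which the displayed expectations exist.

### 4.2 Generalization Bounds for OPL

For $z,t\ge0$, define

$$\psi(z,t)=\max_{\varphi\in[-1,1]}\Big\{\frac{z\varphi}2+\log\Big(\cosh\frac t2-\varphi\sinh\frac t2\Big)\Big\}.\tag{4}$$

Let $\varphi(z,t)$ be the maximizer, with $\varphi(0,0)=0$, and let $d(z,t)$ be the value of the logarithm at that point. For $z,t>0$, the maximizer is the projection of $\coth(t/2)-2/z$ onto $[-1,1]$.

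Given $\lambda$, let $\varphi_\theta(x,a)$ and $d_\theta(x,a)$ be these functions evaluated at $z=\lambda w_\theta(x,a)$ and $t=\lambda\hat w_\theta(x,a)$. On unsupported actions, set $\varphi_\theta=1$. Finally, let $\bar\varphi_\theta(x)=\sum_a\pi_\theta(a|x)\varphi_\theta(x,a)$.

**Theorem 1.** *Fix any regularizer $g$, and let $\lambda\in(0,1]$, $\delta\in(0,1)$ and $\sigma\in\{-1,1\}$. With probability at least $1-\delta$, for all $\mathbb Q$,*

$$\sigma\,\mathbb E_{\mathbb Q}\big[R(\pi_\theta)-\hat R(\pi_\theta,S)\big]\le\frac{\mathrm{KL}(\mathbb Q)+\log\frac1\delta}{n\lambda}+L_n(\mathbb Q),$$

*where*

$$L_n(\mathbb Q)=\frac1n\sum_{i=1}^n\mathbb E_{\mathbb Q}\Big[\frac{d_\theta(x_i,a_i)}\lambda+\frac{\bar\varphi_\theta(x_i)+\lambda|\bar\varphi_\theta(x_i)|}2\Big].$$

The penalty is computed from the same information as (1). Apart from the correction $\lambda|\bar\varphi_\theta|/2$, each supported action contributes $\pi_0\psi(z,t)/\lambda$ to its mean. Hoeffding's lemma gives $\psi(z,t)\le|z-t|/2+t^2/8$. This corresponds to half of the bias in (1) and a quarter of its first variance term. We also have $\psi(z,t)\le(z+t)/2$, so the mean is finite even for unregularized weights with infinite variance.

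The square-root term of (1) is absent. Proposition 7 in the appendix shows that it can also be deleted from (1) itself, for $\hat R_0$ and for every $g$ and $\lambda$.

**The Best Regularizer.** The function $\psi$ can be minimized in $t$ explicitly.

**Corollary 2.** *For $z>0$, the unique minimizer of $\psi(z,\cdot)$ is $\operatorname{arsinh}z$. For the regularizer*

$$\texttt{AS}:\qquad\hat w_\theta=\frac1\lambda\operatorname{arsinh}(\lambda w_\theta),$$

*the penalty of Theorem 1 is*

$$L_n(\mathbb Q)=\frac1n\sum_{i=1}^n\mathbb E_{\mathbb Q}\Big[\frac{1+\lambda}2\sum_a\pi_\theta(a|x_i)\tanh\frac{\lambda\hat w_\theta(x_i,a)}2-\frac1\lambda\log\cosh\frac{\lambda\hat w_\theta(x_i,a_i)}2\Big],$$

*where the hyperbolic tangent is read as $1$ on unsupported actions.*

### 4.3 Optimality of the Bound

We now compare $\texttt{AS}$ with every valid procedure, whether or not it uses IWs. For a function $f(\theta,x,a)$, write

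$$\langle f\rangle=\mathbb E_{\mathbb Q}\mathbb E_\nu\sum_a\pi_\theta(a|x)f,\qquad\langle f\rangle_0=\mathbb E_{\mathbb Q}\mathbb E_\nu\sum_{a:\pi_0(a|x)>0}\pi_0(a|x)f.$$

Let $\mathrm{kl}$ denote the divergence between Bernoulli distributions. We define two coverage profiles,

$$H_{\mathbb Q}(s)=\sup\Big\{\langle\varphi\rangle:\big\langle-\tfrac12\log(1-\varphi^2)\big\rangle_0\le s\Big\},\qquad G_{\mathbb Q}(s)=\sup\Big\{\langle q-m\rangle:\langle\mathrm{kl}(m\|q)\rangle_0\le s\Big\},$$

where $\varphi,m,q$ range over measurable $[0,1]$-valued functions. Both profiles are concave, nondecreasing and at most $1$. They depend on neither the data nor the costs. When $\mathbb Q$ is a point mass at a policy $\pi$, we write $H_\pi$ and $G_\pi$.

Fix $\eta\in(0,1]$, and let $C_\eta$ denote constants that depend only on $\eta$. We tune $\lambda$ on the grid

$$\Lambda=\{(1+\eta)^{-j}:j=0,1,\dots\}\cap[1/(4n),1],$$

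which has $O(\eta^{-1}\log(2n))$ points. Let $k(\mathbb Q)=\mathrm{KL}(\mathbb Q)+\log(2|\Lambda|/\delta)$. For each $\lambda\in\Lambda$, form the $\texttt{AS}$ interval with center $\mathbb E_{\mathbb Q}[\hat R]$ and radius $k(\mathbb Q)/(n\lambda)+L_n(\mathbb Q)$. Let $I(\mathbb Q)$ be the intersection of these intervals and $[-1,0]$. An empty interval has length zero.

**Theorem 3.**

*(a) With probability at least $1-\delta$, $R(\pi_{\mathbb Q})\in I(\mathbb Q)$ for all $\mathbb Q$. For each fixed $\mathbb Q$ and every cost distribution,*

$$\mathbb E\,|I(\mathbb Q)|\le(1+\eta)(1+9s^{1/4})\,H_{\mathbb Q}(s),\qquad s=\frac{k(\mathbb Q)+1}n.$$

*(b) Fix any $n$, $\nu$ and $\pi_0$. Let $\pi_1,\dots,\pi_N$ be policies with disjoint supports in each context, which is no restriction when $N=1$. Suppose $\delta\le\eta<1/9$ and $\log(N/\delta)\ge C_\eta$. Let $I_1,\dots,I_N$ be any data-dependent intervals that, for every cost distribution, jointly cover $R(\pi_1),\dots,R(\pi_N)$ with probability at least $1-\delta$. Then for some cost distribution and some $l$,*

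$$\mathbb E\,|I_l|\ge(1-9\eta)\,H_{\pi_l}\Big(\frac{\log(N/\delta)}n\Big).$$

To compare the two parts, take a uniform prior and point-mass posteriors in (a). By concavity, the ratio of the bounds tends to one when $\delta\to0$, $\log\log n\ll\log(N/\delta)\ll n$, and $\eta\to0$ slowly. The convergence is uniform in $\nu$ and in the policies, which may change with $n$. It therefore covers infinite variance, growing action spaces and unsupported actions. Part (b) holds even if the intervals are built with knowledge of $\nu$.

### 4.4 Pessimistic Learning Principle

Learning needs only the upper end of the interval to be valid for all $\mathbb Q$, and this changes the best regularizer. We apply Theorem 1 with the clipped weights $\hat w_\theta=\min\{w_\theta,16/(\eta^2\lambda)\}$. Given a family $\mathcal Q$ of posteriors, let

$$\hat{\mathbb Q}\in\operatorname*{argmin}_{\mathbb Q\in\mathcal Q}\ \min_{\lambda\in\Lambda}U_\lambda(\mathbb Q),\qquad U_\lambda(\mathbb Q)=\mathbb E_{\mathbb Q}[\hat R(\pi_\theta,S)]+L_n(\mathbb Q)+\frac{k(\mathbb Q)}{n\lambda}.\tag{5}$$

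For an approximate minimizer, the optimization error is added to the gap below.

**Theorem 4.**

*(a) For each fixed $\mathbb Q\in\mathcal Q$, with probability at least $1-\delta$,*

$$R(\pi_{\hat{\mathbb Q}})-R(\pi_{\mathbb Q})\le(1+5\eta)(1+9s^{1/4})\,G_{\mathbb Q}(s),\qquad s=\frac{\mathrm{KL}(\mathbb Q)+\log|\Lambda|+C_\eta\log(2/\delta)}n.$$

*(b) Let $M\ge2$ be an integer. Fix any $n,\nu,\pi_0,\pi$ such that the support of $\pi(\cdot|x)$ has logging probability at most $1/M$ in every context. Suppose $\eta<1/4$ and $\log N\ge C_\eta$. There is a problem with $N$ policies, each with profile $G_\pi$, that has the following property. For every learner returning a mixture $\hat{\mathbb Q}$ of these policies, there is a cost distribution under which, with probability at least $1-2\eta$,*

$$R(\pi_{\hat{\mathbb Q}})-\min_lR(\pi_l)\ge(1-4\eta)\Big(1-\frac1M\Big)G_\pi\Big(\frac{\log N}n\Big).$$

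The gap in (a) is data-independent and involves only the coverage of the comparator. When $\log(1/\delta)+\log\log n\ll\log N\ll n$, the two parts agree up to a factor $1-1/M-o(1)$. For uniform logging and deterministic policies, one can take $M=K$.

Thus clipping is asymptotically optimal for learning in large action spaces, once it is paired with the right penalty. This agrees with the empirical finding of Aouali et al. [2024] that the learning principle matters more than the regularizer.

### 4.5 Sketch of Proof for the Main Results

For Theorem 1, the first-order condition in (4) bounds the exponential of the regularized score by an affine function of the *unregularized* score. The mean of that function is affine in the risk, so the contexts need no separate concentration step.

For the upper bounds, we show that the mean penalty is the Lagrangian dual of the program defining $H_{\mathbb Q}$ or $G_{\mathbb Q}$. For the lower bounds, a nearly optimal point of the same program gives cost functions that are hard to distinguish. Shrinking them slightly bounds their likelihood ratios, which makes the argument uniform in the weights.

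## 5 Comparison with Existing Bounds

We compare the bounds analytically at a common value of $s$, leaving aside the lower-order factors in Theorems 3 and 4.

**Two-Sided Bounds.** For every $g$ and $\lambda>0$,

$$H_{\mathbb Q}(s)\le\frac s\lambda+\mathbb E[B_n(\mathbb Q)]+\frac\lambda2\langle\hat w^2\rangle_0.$$

This follows from $\langle\varphi\rangle\le\mathbb E[B_n]+\langle\hat w\varphi\rangle_0$, together with $\hat w\varphi\le\lambda\hat w^2/2+\varphi^2/(2\lambda)$ and $\varphi^2\le-\log(1-\varphi^2)$. So our length is at most the expected radius of (1), even after dropping its square-root term and its second variance term.

For a deterministic policy under uniform logging, Jensen's inequality gives $H_\pi(s)=\sqrt{1-e^{-2Ks}}$. The radius of (1) is then at least $\min\{1,\sqrt{2Ks}\}$ for every $g$ and $\lambda$.

Logarithmic smoothing gives an interval when it is applied to both $c$ and $-1-c$. If the costs are fair coins on $\{-1,0\}$, its best expected radius in this example is

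$$\min_{z>0}\Big\{\frac{Ks}z+\frac12-\frac{\log(1+z)}{2z}\Big\},$$

up to a correction that vanishes as $K\to\infty$ with $Ks$ fixed. The three radii compare as follows.

| | Bound (1) | Logarithmic smoothing | $\texttt{AS}$ (optimal) |
|---|---|---|---|
| $Ks=1/8$ | $\ge0.5$ | $0.276$ | $0.235$ |
| $Ks\to0$ | $\ge\sqrt{2Ks}$ | $\sim\sqrt{Ks}$ | $\sim\sqrt{Ks/2}$ |

**Suboptimality Gaps.** Suppose the comparator plays no unsupported action. The Donsker–Varadhan formula gives $\mathrm{kl}(m\|q)\ge(1-m)\log(1+z)-z(1-q)$. Hence $z(q-m)-\mathrm{kl}(m\|q)\le z-\log(1+z)\le z^2/(1+z)$. Taking $z=\lambda w$,

$$G_{\mathbb Q}(s)\le\lambda\Big\langle\frac{w^2}{1+\lambda w}\Big\rangle_0+\frac s\lambda\quad\text{for every }\lambda>0.$$

Our profile is therefore below the worst case of (2) over costs, for every weight distribution.

If $\langle w^2\rangle_0<\infty$, that worst case, optimized in $\lambda$, is equivalent to $\sqrt{8s\langle w^2\rangle_0}$ as $s\to0$. The inequalities of Pinsker and Cauchy–Schwarz give $G_{\mathbb Q}(s)\le\sqrt{s\langle w^2\rangle_0/2}$. This is four times smaller, which is a factor of sixteen in sample size.

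## 6 Conclusion

We sharpened the unified two-sided bound for regularized IPS, identified the best regularizer, and showed that no other procedure has a smaller leading constant. We also obtained a data-independent suboptimality gap with a corresponding lower bound.

Three limitations remain. First, our optimality is worst-case over costs. When rewards are rare, cost-dependent bounds such as logarithmic smoothing can be smaller. Taking the better of the two bounds adds $\log2$ to the complexity and keeps both guarantees. Second, our lower bounds use point-mass comparators and require the complexity term to be large. Third, Theorem 3(b) needs disjoint supports when $N>1$, and Theorem 4 leaves a factor $1-1/M$.

## References

- P. Alquier. User-friendly introduction to PAC-Bayes bounds. *Foundations and Trends in Machine Learning*, 2024.
- I. Aouali, V.-E. Brunel, D. Rohde, A. Korba. Exponential smoothing for off-policy learning. *ICML*, 2023.
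- I. Aouali, V.-E. Brunel, D. Rohde, A. Korba. Unified PAC-Bayesian study of pessimism for offline policy learning with regularized importance sampling. *UAI*, 2024.
- L. Bottou et al. Counterfactual reasoning and learning systems. *JMLR*, 2013.
- O. Catoni. Challenging the empirical mean and empirical variance: a deviation study. *Annales de l'IHP*, 2012.
- D. Donoho, R. Liu. Geometrizing rates of convergence, II. *Annals of Statistics*, 1991.
- A. Fedotov, P. Harremoës, F. Topsøe. Refinements of Pinsker's inequality. *IEEE Transactions on Information Theory*, 2003.
- G. Gabbianelli, G. Neu, M. Papini. Importance-weighted offline learning done right. *ALT*, 2024.
- J. Honda, A. Takemura. An asymptotically optimal bandit algorithm for bounded support models. *COLT*, 2010.
- A. Juditsky, A. Nemirovski. Nonparametric estimation by convex programming. *Annals of Statistics*, 2009.
- N. Karampatziakis, J. Langford, P. Mineiro. Empirical likelihood for contextual bandits. *NeurIPS*, 2020.
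- N. Karampatziakis, P. Mineiro, A. Ramdas. Off-policy confidence sequences. *ICML*, 2021.
- M. Low. On nonparametric confidence intervals. *Annals of Statistics*, 1997.
- C. Ma, B. Zhu, J. Jiao, M. Wainwright. Minimax off-policy evaluation for multi-armed bandits. arXiv:2101.07781, 2021.
- J. Ryu, J. Kwon, B. Koppe, K.-S. Jun. Improved offline contextual bandits with second-order bounds: betting and freezing. *COLT*, 2025.
- O. Sakhi, I. Aouali, P. Alquier, N. Chopin. Logarithmic smoothing for pessimistic off-policy evaluation, selection and learning. *NeurIPS*, 2024.
- Y.-X. Wang, A. Agarwal, M. Dudík. Optimal and adaptive off-policy evaluation in contextual bandits. *ICML*, 2017.
- I. Waudby-Smith, L. Wu, A. Ramdas, N. Karampatziakis, P. Mineiro. Anytime-valid off-policy inference for contextual bandits. *ACM/IMS Journal of Data Science*, 2024.
- J. Wolfowitz. The coding of messages subject to chance errors. *Illinois Journal of Mathematics*, 1957.

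## A Extended Related Work

Our profiles are moduli of continuity in the tradition of Donoho and Liu [1991], which Low [1997] connected to the expected length of confidence intervals. Juditsky and Nemirovski [2009] derive affine estimators from a saddle point of exponential moments. They prove optimality within a factor that tends to two, and this idea underlies our choice of regularizer.

The duality between Kullback–Leibler constraints and affine bets appears in Honda and Takemura [2010] and, for contextual bandits, in Karampatziakis et al. [2020]. Up to scaling, $\psi(z,z)$ is the convex conjugate of the sharp form of Pinsker's inequality parametrized by Fedotov et al. [2003]. The proof of Theorem 4(b) follows the strong converse argument of Wolfowitz [1957]. Proposition 7 uses an exponential inequality of the type found in Catoni [2012].

## B Missing Proofs and Results

We omit $\theta$ and the arguments $(x,a)$ when they are clear. We write $z=\lambda w$ and $t=\lambda\hat w$. The unsupported mass is $u=\langle\mathbf 1\{\pi_0=0\}\rangle$.

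### B.1 Proof of Theorem 1

For $y\in[-\frac12,\frac12]$, convexity gives

$$e^{ty}\le\cosh\tfrac t2+2y\sinh\tfrac t2=e^d+(2y+\varphi)\sinh\tfrac t2.$$

The first-order condition in (4), tested at the feasible point $-2y$, reads $(\frac z2-e^{-d}\sinh\frac t2)(-2y-\varphi)\le0$. Therefore

$$e^{ty-d}\le1+z\big(y+\tfrac\varphi2\big).$$

Take $y=-\sigma(c+\frac12)$ and let $\zeta(x)=-\sigma(R(\pi|x)+\frac12)$. Average over the action and the cost, using $\pi_0z=\lambda\pi$ on supported actions. On unsupported actions $y+\varphi/2\ge0$, so adding their terms only increases the right side. We obtain

$$\mathbb E[e^{ty-d}\,|\,x]\le1+\lambda\zeta+\tfrac\lambda2\bar\varphi\le(1+\lambda\zeta)\exp\Big(\frac{\lambda\bar\varphi}{2(1+\lambda\zeta)}\Big)\le(1+\lambda\zeta)\,e^{\lambda(\bar\varphi+\lambda|\bar\varphi|)/2}.$$

The last step uses $|(1+\lambda\zeta)^{-1}-1|\le\lambda$, which holds because $|\zeta|\le\frac12$ and $\lambda\le1$.

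Let $\ell=d/\lambda+(\bar\varphi+\lambda|\bar\varphi|)/2$ and $h=-\frac12+\hat w(c+\frac12)$. Divide by the last exponential, average over $x$, and use $1+\lambda\mathbb E\zeta\le e^{\lambda\mathbb E\zeta}$. Since $ty-\lambda\mathbb E\zeta=\lambda\sigma(R(\pi)-h)$,

$$\mathbb E\exp\big(\lambda\sigma(R(\pi)-h)-\lambda\ell\big)\le1.\tag{6}$$

The theorem follows from (3). ∎

Since $\psi=d+z\varphi/2$, we also have, for fixed $\mathbb Q$ and whenever $\hat w\le w$,

$$\mathbb E[L_n(\mathbb Q)]=\frac{\langle\psi(z,t)\rangle_0}\lambda+\frac u2+\frac\lambda2\langle\varphi\rangle.\tag{7}$$

Here we used that $\varphi\ge0$ when $t\le z$, because $\coth(t/2)\ge2/t$.

### B.2 Proof of Corollary 2

For $\varphi\in(-1,1)$, we have $\cosh\frac t2-\varphi\sinh\frac t2\ge\sqrt{1-\varphi^2}$, with equality only when $\tanh\frac t2=\varphi$.

At $t_*=\operatorname{arsinh}z$, the maximizer in (4) is $\varphi_*=\coth\frac{t_*}2-2/\sinh t_*=\tanh\frac{t_*}2$, and so $d=-\log\cosh\frac{t_*}2$. This gives the stated penalty. For $t\ne t_*$, evaluating (4) at $\varphi_*$ gives

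$$\psi(z,t)>\frac{z\varphi_*}2+\frac12\log(1-\varphi_*^2)=\psi(z,t_*).\qquad∎$$

### B.3 Two Lemmas

Let $\psi_H(z)=\psi(z,\operatorname{arsinh}z)$ and $\psi_G(z)=\psi(z,z)$. These satisfy

$$\psi_H(z)=\max_{\varphi\in[0,1]}\Big\{\frac{z\varphi}2+\frac12\log(1-\varphi^2)\Big\},\qquad\psi_G(z)=\max_{m,q\in[0,1]}\{z(q-m)-\mathrm{kl}(m\|q)\}.\tag{8}$$

The first identity follows from Section B.2. For the second, put $q=(1+\varphi)/2$ in (4) and use

$$\log\big(qe^{-z/2}+(1-q)e^{z/2}\big)=\max_m\big\{-z(m-\tfrac12)-\mathrm{kl}(m\|q)\big\}.$$

With $p=z\varphi_*/2=(\sqrt{1+z^2}-1)/2$, we have $\psi_H=p-\frac12\log(1+p)$. Together with Corollary 2, this gives

$$\psi_G(z)\ge\psi_H(z)\ge\frac{z\varphi_*}4\ge\frac{z^2}{4(z+2)}.\tag{9}$$

Fix $\mathbb Q$, drop it from the notation, and define

$$D_H(\lambda)=\frac2\lambda\langle\psi_H(\lambda w)\rangle_0+u,\qquad J_H(\lambda)=\frac{2s}\lambda+D_H(\lambda),$$

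$$D_G(\lambda)=\frac1\lambda\langle\psi_G(\lambda w)\rangle_0+u,\qquad J_G(\lambda)=\frac s\lambda+D_G(\lambda).$$

**Lemma 5.** *For $F\in\{H,G\}$ and $s>0$, we have $F(s)=\inf_{\lambda>0}J_F(\lambda)$. If $s\in[1/n,1]$, some $\lambda\in\Lambda$ satisfies*

$$(1+2\lambda)J_F(\lambda)\le(1+\eta)(1+9s^{1/4})F(s).$$

*Proof.* Each profile maximizes a linear gain subject to a convex divergence being at most $s$. By (8),

$$D_F(\lambda)=\sup\{\text{gain}-\gamma\cdot\text{divergence}\},$$

with $\gamma=2/\lambda$ for $H$ and $\gamma=1/\lambda$ for $G$. Indeed, the pointwise maximizers are measurable functions of $w$, and unsupported actions contribute a gain $u$ with no divergence. It follows that $D_F$ is nondecreasing in $\lambda$ and that $F(s)\le J_F(\lambda)$.

Conversely, the concave nondecreasing function $F$ has a supergradient $\gamma_0\ge0$ at $s$. Every point with finite divergence satisfies $\text{gain}\le F(s)+\gamma_0(\text{divergence}-s)$. For $\gamma>\gamma_0$, this gives $J_F\le F(s)+(\gamma-\gamma_0)s$. Letting $\gamma\downarrow\gamma_0$ proves the first claim.

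Now let $s\in[1/n,1]$ and $\alpha=s^{1/4}$. A constant $\varphi$ gives $H(s)\ge\sqrt{1-e^{-2s}}\ge0.92\sqrt s$. Taking $m=\frac12$ and $q=(1+\varphi)/2$ gives $G\ge H/2$.

Choose $\lambda_*$ with $J_F(\lambda_*)\le(1+0.1\alpha)F(s)\le2$. Then $\lambda_*\ge s/2\ge1/(2n)$. For $\lambda'=\min\{\lambda_*,\alpha\}$, the monotonicity of $D_F$ and the lower bounds on $H$ and $G$ give $J_F(\lambda')\le(1+2.3\alpha)F(s)$. Rounding $\lambda'$ down to a point $\lambda\in\Lambda$ multiplies $J_F$ by at most $1+\eta$. Finally, $\lambda\le\alpha$ and $(1+2\alpha)(1+2.3\alpha)\le1+9\alpha$. ∎

The same lower bounds on $H$ and $G$ show that the inequalities of Theorems 3(a) and 4(a) are trivial when $s>1$. We assume $s\le1$ in their proofs.

**Lemma 6.** *Let $\eta\in(0,1)$ and $k\ge C_\eta$. Let $P,P'$ be distributions with $dP/dP'\le1/\eta$ and $D_{\rm KL}(P\|P')\le(1-\eta)k/n$. Under $P^{\otimes n}$, with probability at least $1-\eta$,*

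$$\frac{dP^{\otimes n}}{dP'^{\otimes n}}\le\frac{\eta^3e^k}2.$$

*Proof.* Every real $X$ satisfies $X^2\le(2+X_+)(X-1+e^{-X})$. For $X\le0$, this is Taylor's formula. For $X\ge0$, it reduces to $X-2+(2+X)e^{-X}\ge0$, whose left side vanishes at $0$ and is nondecreasing.

Take $X=\log(dP/dP')$. Since $\mathbb E_Pe^{-X}\le1$, we get $\mathbb E_PX^2\le(2+\log\frac1\eta)k/n$. By Chebyshev's inequality, with probability at least $1-\eta$, the log-likelihood ratio of the sample is at most

$$(1-\eta)k+\sqrt{k\big(2+\log\tfrac1\eta\big)/\eta}.$$

This is at most $k-\log(2/\eta^3)$ for $k\ge C_\eta$. ∎

### B.4 Proof of Theorem 3

**Part (a).** Coverage follows from Theorem 1 and a union bound over $\sigma$ and $\Lambda$.

Fix $\mathbb Q$ and $\lambda\in\Lambda$. Averaging (6) over $\sigma$ gives $\mathbb Ee^{-\lambda\ell}\le1$. Independence and Jensen's inequality then give $\mathbb Ee^{-n\lambda L_n}\le1$, so $\mathbb E(-L_n)_+\le1/(n\lambda)$. By (7),

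$$\mathbb E|I(\mathbb Q)|\le\frac{2k(\mathbb Q)}{n\lambda}+2\,\mathbb E(L_n)_+\le\frac{2s}\lambda+D_H(\lambda)+\lambda\langle\varphi\rangle.$$

By (9), $\langle\varphi\rangle=\langle z\varphi_*\rangle_0/\lambda+u\le2D_H(\lambda)$. The right side is thus at most $(1+2\lambda)J_H(\lambda)$, and Lemma 5 concludes.

**Part (b).** Let $k=\log(N/\delta)$. For each $l$, choose a function that is feasible for $H_{\pi_l}((1-\eta)k/n)$ and attains at least a fraction $1-\eta$ of that value. Set it to zero outside the support of $\pi_l$, multiply it by $1-\eta$, and call the result $\varphi_l$. It remains feasible, and by concavity

$$\Delta_l:=\mathbb E_\nu\sum_a\pi_l\varphi_l\ge(1-\eta)^3H_{\pi_l}(k/n).$$

Draw independent states $\omega_l$, equal to $0$ with probability $1-\eta$ and to each of $\pm1$ with probability $\eta/2$. Let the costs take values in $\{-1,0\}$, with mean $-\frac12+\frac12\sum_l\omega_l\varphi_l(x,a)$. Then $R(\pi_l)=-\frac12+\frac12\omega_l\Delta_l$.

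Because the supports are disjoint, the likelihood relative to $\omega=0$ is $\prod_l\mathcal L_l(\omega_l)$, where

$$\mathcal L_l(j)=\prod_{i=1}^n\big(1+j\varphi_l(x_i,a_i)(2c_i+1)\big).$$

The states are therefore independent given the data. Moreover, the distribution of $\mathcal L_l$ depends on $\omega$ only through $\omega_l$.

Condition on $\omega_l=0$. We have $\varphi_l\le1-\eta$ and $\mathrm{kl}(\frac12\|\frac{1\pm\varphi}2)=-\frac12\log(1-\varphi^2)$. Lemma 6 thus shows that both $\mathcal L_l(1)$ and $\mathcal L_l(-1)$ are at least $2e^{-k}/\eta^3$, with probability at least $1-2\eta$. The normalizing constant $1-\eta+\frac\eta2(\mathcal L_l(1)+\mathcal L_l(-1))$ has mean one, so it is at most $1/\eta$ with probability at least $1-\eta$.

Call $l$ *ambiguous* if both values $\omega_l=\pm1$ have posterior probability at least $\beta=e^{-k}/\eta=\delta/(\eta N)$. The previous paragraph shows that this happens with probability at least $(1-\eta)(1-3\eta)\ge1-4\eta$.

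Let $T$ count the ambiguous indices with $|I_l|<\Delta_l$. Each such interval excludes one of the values $-\frac12\pm\frac12\Delta_l$. Given the data and any randomization of the intervals, these $T$ intervals fail independently, each with probability at least $\beta$. Since $\beta T\le\delta/\eta\le1$,

$$\delta\ge\mathbb E\big[1-(1-\beta)^T\big]\ge\frac\beta2\,\mathbb E[T].$$

Hence $\mathbb E[T]\le2\eta N$. So some $l$ has $|I_l|\ge\Delta_l$ with probability at least $1-6\eta$ on average over $\omega$, and therefore also for some fixed $\omega$. Finally, $(1-6\eta)(1-\eta)^3\ge1-9\eta$. ∎

### B.5 Proof of Theorem 4

**Part (a).** By Theorem 1 and (5), with probability at least $1-\delta/2$,

$$R(\pi_{\hat{\mathbb Q}})\le U_\lambda(\mathbb Q)\quad\text{for every }\lambda\in\Lambda.$$

It remains to bound $U_\lambda(\mathbb Q)$ for one deterministic $\lambda$. Put $Z=16/\eta^2$, so that $t=\min\{z,Z\}$, and write $D=D_G(\lambda)$. We claim that

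$$\psi(z,t)+\frac{z-t}2\le(1+\eta)\psi_G(z),\qquad\frac{z\varphi}2\le\psi_G(z),\qquad t^2\le4(Z+2)\psi_G(z).\tag{10}$$

The third inequality follows from (9). For $0<z\le Z$, the first is immediate, and the second holds because $d=\log(2\sinh(z/2)/z)\ge0$. The case $z=0$ is trivial. For $z>Z$, taking $m=0$ and $q=1-1/z$ in (8) gives

$$\psi_G(z)\ge z-1-\log z\ge z-2\sqrt z\ge\frac z{1+\eta}.$$

The first two inequalities then follow from $\psi(z,t)\le(z+t)/2$ and $\varphi\le1$.

The bias of $\mathbb E_{\mathbb Q}[\hat R]$ is at most $\langle z-t\rangle_0/(2\lambda)+u/2$. By (10), we also have $\langle\varphi\rangle\le2D$. Combining these facts with (7) and (10),

$$\mathbb E\big[\mathbb E_{\mathbb Q}[\hat R]+L_n\big]-R(\pi_{\mathbb Q})\le(1+\eta+\lambda)D.$$

The variable $\lambda(\mathbb E_{\mathbb Q}[\hat R]+L_n+\frac12)$ is an average of $n$ independent copies of

$$X=\mathbb E_{\mathbb Q}\Big[t\big(c+\tfrac12\big)+d+\tfrac{\lambda(1+\lambda)}2\bar\varphi\Big].$$

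Since $|d|\le t/2$ and $0\le\lambda\bar\varphi\le1$, we have $|X|\le Z+1$ and

$$\mathbb EX^2\le2\langle t^2\rangle_0+2\lambda\langle\varphi\rangle\le(8Z+20)\lambda D.$$

Let $\varepsilon=\eta/(8Z+20)$. Then $\varepsilon X\le1$, so $\mathbb Ee^{\varepsilon X}\le\exp(\varepsilon\mathbb EX+\varepsilon^2\mathbb EX^2)$. By Markov's inequality, with probability at least $1-\delta/2$, the average exceeds its mean by at most $\eta\lambda D+\log(2/\delta)/(n\varepsilon)$. Taking $C_\eta=1+1/\varepsilon$, which ensures $s\ge1/n$, we obtain

$$U_\lambda(\mathbb Q)-R(\pi_{\mathbb Q})\le\frac s\lambda+(1+2\eta+\lambda)D\le(1+2\eta)(1+2\lambda)J_G(\lambda).$$

Choose $\lambda$ as in Lemma 5, and use $(1+2\eta)(1+\eta)\le1+5\eta$.

**Part (b).** Extend each context with an independent uniform vector $\xi\in[M]^N$. The new actions are the pairs $(a,j)\in[K]\times[M]$, together with one extra action of cost zero. The new logging policy gives $(a,j)$ probability $\pi_0(a|x)\mathbf 1\{\pi(a|x)>0\}$ and puts the remaining mass on the extra action. This is possible by the assumption on $M$.

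The policy $\pi_l$ draws $a\sim\pi(\cdot|x)$ and plays $(a,\xi_l)$. It has the same weight distribution and unsupported mass as $\pi$, so $G_{\pi_l}=G_\pi$ by Lemma 5.

Let $k=\log N$. Choose $(m,q)$ feasible for $G_\pi((1-\eta)k/n)$ and attaining at least a fraction $1-\eta$ of that value. Replace $q$ by $(1-\eta)q+\eta m$. The pair remains feasible by convexity, and

$$\Delta:=\langle q-m\rangle\ge(1-\eta)^3G_\pi(k/n).$$

Costs take values in $\{-1,0\}$. In instance $l\in[N]$, the action $(a,j)$ has cost zero with probability $m(x,a)$ if $j=\xi_l$, and with probability $q(x,a)$ otherwise. In a reference instance $0$, this probability is $q(x,a)$ for every $j$. Let $P_l$ be the distribution of one observation in instance $l$. Then

$$\frac{dP_l}{dP_0}\le\frac1\eta,\qquad D_{\rm KL}(P_l\|P_0)\le\frac{(1-\eta)k}n.$$

In instance $l$, every $l'\ne l$ satisfies $R(\pi_{l'})-R(\pi_l)=(1-1/M)\Delta$.

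Let $E_l$ be the event that $\hat{\mathbb Q}$ gives mass more than $\eta$ to $\pi_l$. At most $1/\eta$ of these events can occur together. By Lemma 6,

$$\frac1N\sum_{l=1}^NP_l^{\otimes n}(E_l)\le\eta+\frac{\eta^3e^k}{2N}\sum_{l=1}^NP_0^{\otimes n}(E_l)\le2\eta.$$

So for some $l$, with probability at least $1-2\eta$, the suboptimality in instance $l$ is at least $(1-\eta)(1-1/M)\Delta$. We conclude with $(1-\eta)^4\ge1-4\eta$. ∎

### B.6 The Uncentered Estimator

**Proposition 7.** *For every $g$ and $\lambda>0$, with probability at least $1-\delta$ and for all $\mathbb Q$,*

$$\big|\mathbb E_{\mathbb Q}[R-\hat R_0]\big|\le\frac{\mathrm{KL}(\mathbb Q)+\log\frac2\delta}{n\lambda}+B_n(\mathbb Q)+\frac\lambda2\bar V_n(\mathbb Q).$$

*Proof.* For a context $x$, let $b=\sum_a\pi_0\hat w$ and $r=\sum_a\min\{\pi,\pi_0\hat w\}$. The summand of $B_n$ is $(b-r)+(1-r)$, and both parts are nonnegative. Consider the two pairs

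$$(Y,\zeta)=\big(\hat w|c|-(b-r),\ -R(\pi|x)\big),\qquad(Y,\zeta)=\big(r-\hat w|c|,\ 1+R(\pi|x)\big).$$

For the first pair, $\mathbb E[Y|x]\le\sum_a\min\{\pi,\pi_0\hat w\}|c(x,a)|\le\zeta$. For the second, $\mathbb E[Y|x]\le\sum_a\min\{\pi,\pi_0\hat w\}(1+c(x,a))\le\zeta$. In both cases $\zeta\ge0$.

Let $v=\mathbb E[Y_-^2|x]$. The inequality $e^{y-y_+^2/2}\le1+y+y_-^2/2$ gives

$$\mathbb E\big[e^{\lambda Y-\lambda^2(Y_+^2+v)/2}\,\big|\,x\big]\le\big(1+\lambda\zeta+\tfrac{\lambda^2v}2\big)e^{-\lambda^2v/2}\le1+\lambda\zeta.$$

So (3) applies to $f=\lambda(Y-\mathbb E\zeta)-\lambda^2(Y_+^2+v)/2$.

For the first pair, $Y_+^2+v\le\hat w^2c^2+b^2\le\hat w^2c^2+\sum_a\pi_0\hat w^2$. For the second,

$$Y_+^2+v\le r^2+\sum_a\pi_0(\hat w-r)^2=\sum_a\pi_0\hat w^2-2r(b-r).$$

Both are at most the summand of $\bar V_n$. The sample mean of $\mathbb E_{\mathbb Q}[Y-\mathbb E\zeta]$ is at least $\mathbb E_{\mathbb Q}[R-\hat R_0]-B_n$ for the first pair, and at least $\mathbb E_{\mathbb Q}[\hat R_0-R]-B_n$ for the second. A union bound over the two pairs completes the proof. ∎
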